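# On the earliest time at which the empirical distribution function can stop erring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N_\varepsilon$ be the last time the empirical distribution function of a sample from a continuous law is more than $\varepsilon$ from its target. Its typical size is $\varepsilon^{-2}$. We find the logarithmic asymptotics of its lower tail, down to the smallest value it can take. That value is $(c_*+o(1))\varepsilon^{-1}\log(1/\varepsilon)$, where $c_*$ is the optimal constant in Schmidt's theorem on irregularities of distribution. Above this barrier the tail is governed by a single convex function, and it agrees with the Gaussian approximation as soon as the sample size is of larger order than the barrier. The main tool is a surgery which removes the boundary conditions from a well distributed sequence at a negligible price. The same tool shows that the least star discrepancy of $n$ points in the square is asymptotic to $c_*\log n$, and that the optimal constant for the extreme discrepancy of sequences is exactly $2c_*$. This lowers the best upper bound on $c_*$ known to us from $0.2223$ to $0.1768$.

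## 1. Introduction and summary

Let $X_1,X_2,\ldots$ be iid with a continuous distribution function $F$, let $F_n$ be the empirical distribution function, and write $\|\cdot\|$ for the supremum norm. By the Glivenko–Cantelli theorem,
$$N_\varepsilon=\sup\{n:\|F_n-F\|>\varepsilon\}$$
is almost surely finite. The number $P(N_\varepsilon<n)$ is the probability that the bands $F_k\pm\varepsilon$ cover $F$ for all $k\ge n$ at once. Bahadur (1967) asked what can be said about such variables for small $\varepsilon$. Hjort and Fenstad (1992) showed that
$$\varepsilon^2N_\varepsilon\ \Rightarrow\ N:=\sup_{0\le s\le1}\|\mathbb K_s\|^2, \tag{1}$$
where $\mathbb K$ is the Kiefer process, with covariance $(s\wedge t)(x\wedge y-xy)$. Grønneberg and Hjort (2026) extended this to Hadamard-differentiable functionals over Donsker classes. They also showed that the upper tail of the limit is at most twice that of the corresponding Kolmogorov–Smirnov limit.

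The lower tail admits no such reduction to one sample size. A single $F_n$ can be within $1/(2n)$ of $F$, but the whole sequence cannot be that accurate. For points $u_1,u_2,\ldots$ in the unit interval, put
$$D_k(x)=\#\{i\le k:u_i\le x\}-kx,$$
so that $\|D_k\|=k\|F_k-F\|$ when $u_i=F(X_i)$. Schmidt (1972) proved that
$$c_*:=\inf_{u_1,u_2,\ldots}\ \limsup_{k\to\infty}\frac{\|D_k\|}{\log k}>0.$$
There is thus an arithmetic obstruction, far below the Donsker scale, which eq. (1) does not see. We ask how early the errors can end, how likely an early end is, and how far down eq. (1) remains informative.

Theorem 2 answers these questions. The smallest possible value of $N_\varepsilon$ is asymptotic to $c_*\varepsilon^{-1}\log(1/\varepsilon)$. Moreover, there is a convex nonincreasing function $\Psi:(c_*,\infty)\to(0,1]$ such that
$$-\log P(N_\varepsilon<n)\sim\frac{\ell^2}{\varepsilon}\int_{n\varepsilon/\ell}^\infty\Psi(c)\,dc,\qquad \ell=\log\frac1{n\varepsilon^2}, \tag{2}$$
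throughout the range $(c_*+\delta)\varepsilon^{-1}\log(1/\varepsilon)\le n=o(\varepsilon^{-2})$, for every $\delta>0$. As $c\to\infty$ we have $\Psi(c)\sim\kappa/c^2$, where $\kappa$ is the constant governing the lower tail of $N$. Consequently
$$\log P(N_\varepsilon<n)\sim\log P(N<n\varepsilon^2)\qquad\text{when }\ \varepsilon^{-1}\log(1/\varepsilon)\ll n\ll\varepsilon^{-2}. \tag{3}$$

Earlier work gives orders of magnitude at the two ends of this range. Schmidt's theorem gives the order of the barrier, and Talagrand (1994) gives the order of $\log P(N<y)$. Bilyk, Neumayer and Ullrich (2026) have found the Gaussian order in every dimension; see also Wengiel (2026). The analogy between the theorems of Schmidt and Talagrand is well known, and Bilyk and Feldheim (2017) made a formal connection through binary nets.

Between the two ends, a direct use of the strong approximation of Komlós, Major and Tusnády (1975) reaches only $n\gg\varepsilon^{-3/2}$, up to logarithms. The closest finite-sample result we know is that of Wei (2026). He shows that, with overwhelming probability, every two-colouring of $n$ random points in the square has discrepancy at least of order $\log^{3/2}n$.

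The difficulty near the barrier is a boundary effect. Good sequences can be nested inside one another, as in the generalized van der Corput construction of Faure (1981), but only if they can be continued indefinitely. A good finite stretch need not start or end in balance, and simply subtracting its imbalance may double its discrepancy. Section 2 shows that a stretch of discrepancy $\Delta$ can be balanced at both ends at an additional cost of $O(\log\Delta)$. Section 3 treats the Gaussian range, by combining a coupling with the Riesz product of Halász (1981). Section 4 proves eq. (2).

Section 5 draws consequences for discrepancy theory. The least star discrepancy of $n$ points in the square, divided by $\log n$, has a limit. The optimal constant for the extreme discrepancy of sequences, which trivially lies between $c_*$ and $2c_*$, equals $2c_*$. This identity improves the numerical bounds on both constants.

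## 2. Limit theorems near the barrier

We use the following conventions. The letter $C$ denotes a constant which may change from line to line.

1. (*Points and words*) Random points are iid uniform. A point at $0$ is treated as $0+$, so that $D_k(0)=D_k(1)=0$. The number $M\ge2$ is always a power of two. The *grid* is $\{j/M\}$ and the *cells* are the intervals $((j-1)/M,j/M]$. The *word* of a sequence lists the cells of its points. We write $\Pi_Mf$ for the linear interpolant of $f$ on the grid, and $\|f\|_M=\|\Pi_Mf\|$. The word determines $\Pi_MD_k$.

2. (*Splitting*) Let $\nu_I(k)$ count the first $k$ points that lie in the cell $I$. Let $D^I$ be the discrepancy function of the points in $I$, rescaled to the unit interval. For $x\in I$ with rescaled position $x'$,
$$D_k(x)=\Pi_MD_k(x)+D^I_{\nu_I(k)}(x'). \tag{4}$$
Given the word, the rescaled random points are again iid uniform. Iterating eq. (4) with two cells gives
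$$\Pi_MD_k=\frac12\sum_{I\text{ dyadic},\ |I|>1/M}S_I(k)\Lambda_I. \tag{5}$$
Here $\Lambda_I$ is the tent of height one on $I$, and $S_I(k)$ is the number of points in the left half of $I$ minus the number in the right half.

3. (*Two elementary bounds*) Suppose every dyadic interval longer than $2^{-h}$ sends its successive points alternately left and right. Then $|S_I|\le1$, and up to time $2^h$ no dyadic interval of length $2^{-h}$ receives two points. Hence
$$\|D_k\|\le h/2+1\qquad(k\le2^h). \tag{6}$$
For random points, the inequality $P(\|D_n\|>t)\le2e^{-2t^2/n}$ of Massart (1990) gives $\mathbb E\|D_n\|^2\le n$. Doob's inequality then gives
$$P\Big(\max_{k\le n}\|D_k\|>\Delta\Big)\le n/\Delta^2. \tag{7}$$

The function in eq. (2) is defined by
$$p_M(n,\rho)=P\Big(\max_{k\le n}\|D_k\|_M\le\rho\Big),\qquad\gamma_M(\rho)=\limsup_{n\to\infty}\frac{-\log p_M(n,\rho)}n,$$
$$\Psi(c)=\inf_M\frac{\gamma_M(c\log M)}{\log M}.$$
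Put $c_\Psi=\inf\{c:\Psi(c)<\infty\}$. Alternation with $M=2$ shows that $c_\Psi\le1/(2\log2)<1$. Call a word of length $n\ge1$ *closed* if $\Pi_MD_n=0$.

**Lemma 1.** *On $(c_\Psi,\infty)$, the function $\Psi$ is nonincreasing, convex, continuous and at most one. Furthermore:*

1. *If $p_M(n,\rho)\ge e^{-an-A}$ for all $n\ge0$, then $p_{M^J}(n,J\rho)\ge e^{-Jan-AM^J}$. The same holds when the two events also require the terminal norms to be at most $\eta\rho$ and $J\eta\rho$, respectively.*
2. *The closed words of length $n$ with $\max_k\|D_k\|_M\le\rho$ have total probability at most $\exp\{-n\log M\cdot\Psi(\rho/\log M)\}$. If there is such a word, then $\rho\ge c_\Psi\log M$.*

*Proof.* Suppose that also $p_{M'}(n,\rho')\ge e^{-a'n-A'}$ for all $n$. Condition on the word at resolution $M$, and impose the second event inside each cell. The cell counts add up to $n$, so eq. (4) gives
$$p_{MM'}(n,\rho+\rho')\ge e^{-(a+a')n-A-MA'}.$$
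Terminal bounds add in the same way. Iteration proves part 1, and we also obtain
$$\gamma_{MM'}(\rho+\rho')\le\gamma_M(\rho)+\gamma_{M'}(\rho').$$

Replacing $M$ by one of its powers therefore does not increase the ratio defining $\Psi$. Any two values of $M$ have a common power, so $\Psi$ is midpoint convex. Being monotone, it is convex and continuous on $(c_\Psi,\infty)$. A positive $p_M(n,\rho)$ is at least $M^{-n}$, whence $\Psi\le1$ there.

Finally, let $q$ be the probability in part 2. Concatenating closed words gives $\gamma_M(\rho)\le-n^{-1}\log q$, which proves that part. ∎

Part 2 concerns closed words only. The next lemma, on which the treatment of the barrier rests, shows that this is no real restriction.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $\Delta\ge2$ and $n\ge C_0M\Delta$, and let $g$ be any function with $g(0)=g(1)=0$. Suppose a word satisfies $\|g+D_k\|_M\le\Delta$ for $0\le k\le n$. By changing only its first and last $C_0M\Delta$ letters, one can obtain a word with $\|\tilde D_n\|_M\le1/2$ and*
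$$\|\tilde D_k+a\|_M\le\|g+D_k+a\|_M+C_0\log\Delta \tag{8}$$
*for all $k\le n$ and all affine functions $a$. If $M$ divides $n$, the new word is closed.*

*Proof.* We first repair the beginning. Round $g$ to the nearest integers on the grid, add $D_k$, and call the interpolant $E_k$. Then $\|E_k\|\le2\Delta$. Write
$$E_k=\frac12\sum_{|I|>1/M}W_I(k)\Lambda_I,$$
where $W_I(k)$ is twice the value of $E_k$ at the midpoint of $I$ minus its values at the two endpoints. Thus $|W_I|\le8\Delta$, and $W_I$ changes by $+1$ or $-1$ when an old point falls in the left or right half of $I$. In any $t$ consecutive steps, at least $t|I|-8\Delta$ old points fall in $I$.

We route the new points down the dyadic tree, with left-minus-right counts $\tilde S_I$. Each interval longer than $1/M$ is in one of three states.

- A *waiting* interval sends its points alternately left and right.
- A *steering* interval sends a point left if $\tilde S_I<W_I$, and right if $\tilde S_I>W_I$.
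- A *locked* interval sends a point the way the old point with the same index went.

Initially the root is steering and all other intervals are waiting. Before the first point and after each point, update from the root downwards: a steering interval with $\tilde S_I=W_I$ becomes locked, and its two halves start steering.

If $I$ is not waiting, all its ancestors are locked. It then receives new points at exactly the times it receives old ones, and $\tilde D_k=E_k$ at its endpoints. In particular, a locked interval keeps $\tilde S_I=W_I$.

For a steering interval, $W_I-\tilde S_I$ is even, because $E_k-\tilde D_k$ is an integer at its midpoint. Each arrival leaves this difference unchanged or moves it two units towards zero, so it never changes sign. Hence $\tilde S_I$, which starts in $\{-1,0,1\}$, moves monotonically and stays between its starting value and $W_I$. This has two consequences. First, at each time,
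$$|\tilde S_I-\theta W_I|\le1\quad\text{for some }\theta\in[0,1]. \tag{9}$$
Second, steering lasts for at most $8\Delta+1$ arrivals, and hence for at most $17\Delta/|I|$ steps. Summing over ancestors, $I$ is locked by time $34\Delta/|I|$. After time $17M\Delta$ the two words agree and $\tilde D_k=E_k$ on the grid.

Fix $k$ and a grid point $x$. If all intervals containing $x$ are locked, then $\tilde D_k(x)=E_k(x)$. Otherwise let $I$ be the steering one, of length $2^{-i}$. It holds at most $k|I|+4\Delta\le38\Delta$ new points, and its descendants have alternated from the start. By eq. (6) they contribute at most $C\log\Delta$ to $\tilde D_k(x)$. Eqs. (5) and (9) now give
$$\big|\tilde D_k(x)-(1-\theta)\Pi_{2^i}E_k(x)-\theta\,\Pi_{2^{i+1}}E_k(x)\big|\le C\log\Delta,$$
where $\Pi_1$ interpolates between $0$ and $1$. These interpolations preserve affine functions and do not increase $\|\cdot\|_M$. This proves a bound of the form (8). At time $n$, the new discrepancy function is within $1/2$ of $g+D_n$ on the grid.

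To repair the end, call the function just constructed $\hat D_k$, and note that $\|\hat D_k\|_M\le C\Delta$. The reversed word has discrepancy function $\hat D_n-\hat D_{n-k}$. Apply the construction to it, with offset $-\hat D_n$ and with $C\Delta$ in place of $\Delta$. The outcome $D'$ satisfies
$$\|D'_n\|_M\le\tfrac12,\qquad\|D'_k-a\|_M\le\|\hat D_{n-k}+a\|_M+C\log\Delta.$$
Reversing once more gives $\tilde D_k=D'_n-D'_{n-k}$, which has the stated properties. If $M$ divides $n$, then $\tilde D_n$ is integer-valued on the grid, and so vanishes there. ∎

When only $a=0$ is needed, $g$ may be arbitrary, since resetting $g(0)=g(1)=0$ preserves the hypothesis.

**Theorem 1.** *We have $c_\Psi=c_*$. For any $n\ge3$ points and any function $g$,*
$$\max_{0\le k\le n}\|g+D_k\|\ge c_*\log n-C\log\log n. \tag{10}$$

*Proof.* We first prove eq. (10) with $c_\Psi$ in place of $c_*$. Let $\Delta$ be the larger of $2$ and the left side. We may assume that $n$ is large and $\Delta\le\log n$. Choose $M\asymp n/\log^2n$, and shorten the word to a multiple of $M$. Lemma 2 and part 2 of Lemma 1 give $\Delta+C_0\log\Delta\ge c_\Psi\log M$, as required. Taking $g=0$ shows that $c_*\ge c_\Psi$.

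Conversely, let $c>c_\Psi$. For some $M$ there are arbitrarily long words with $\max_k\|D_k\|_M\le\rho:=c\log M$, and hence there is an infinite one. Let every $M$-adic interval distribute its successive points among its $M$ subintervals according to this word. This specifies all digits of an infinite sequence.

A subinterval of an interval holding $\nu$ points holds at most $\nu/M+2\rho$. At time $k$, the intervals at depth $J=\lceil\log k/\log M\rceil$ therefore hold at most $1+4\rho$ points each. By eq. (4),
$$|D_k(x)|\le J\rho+1+4\rho=c\log k+O(1)$$
for $x$ not $M$-adic, and by right-continuity for all $x$. Thus $c_*\le c$. ∎

We turn to probabilities. For a time $n$ and a radius $\Delta$, write $T=n/\Delta^2$ and $\ell=\log T$. For fixed $\eta\in(0,1)$, let
$$\overline p=\sup_gP\Big(\max_{0\le k\le n}\|g+D_k\|\le\Delta\Big),\qquad\underline p=P\Big(\max_{k\le n}\|D_k\|\le\Delta,\ \|D_n\|\le\eta\Delta\Big),$$
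where $g$ ranges over right-continuous functions. Clearly $\underline p\le\overline p$.

**Proposition 1.** *If $T\to\infty$ and $\Delta/\ell\to c\in(c_*,\infty)$, then both $\overline p$ and $\underline p$ equal $\exp\{-(\Psi(c)+o(1))n\ell\}$.*

*Proof.* Here $\ell\sim\log n$. We use $M\asymp n/\ell^3$, so that $\log M\sim\ell$. All words are equally likely, and the map of Lemma 2 is at most $M^{2C_0M\Delta}=e^{o(n)}$ to one.

For the upper bound, shorten $n$ to a multiple $n'\sim n$ of $M$. Lemmas 1 and 2 give
$$\overline p\le\exp\Big\{o(n)-n'\log M\cdot\Psi\Big(\frac{\Delta+C_0\log\Delta}{\log M}\Big)\Big\},$$
and $\Psi$ is continuous at $c$.

For the lower bound, fix $c'\in(c_*,c)$ and $\delta>0$. Choose $M_0$ with $\gamma_{M_0}(c'\log M_0)<(\Psi(c')+\delta)\log M_0$, and let $M$ be a power of $M_0$. By Lemma 1,
$$p_M(n,c'\log M)\ge\exp\{-(\Psi(c')+\delta+o(1))n\ell\}.$$
By Lemma 2, the same lower bound holds for the words with
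$$\max_k\|D_k\|_M\le c'\log M+C\log\ell,\qquad\|D_n\|_M\le\tfrac12.$$

Such a word puts $O(\ell^3)$ points in each cell. Require these points to alternate through $h=O(\log\ell)$ further levels, with $2^h$ exceeding all cell counts. This has conditional probability at least $2^{-hn}=e^{-o(n\ell)}$. By eqs. (4) and (6), the full norms then exceed the grid norms by $O(\log\ell)$, so the event defining $\underline p$ occurs. Let $\delta\to0$ and $c'\to c$. ∎

## 3. The Gaussian range

The values of $\mathbb K_s$ at the interior grid points form a nondegenerate Brownian motion in $\mathbb R^{M-1}$. Let $\lambda_M$ be the principal Dirichlet eigenvalue of minus its generator on $(-1,1)^{M-1}$, and put
$$\kappa=\inf_M\frac{\lambda_M}{\log^3M}.$$

**Proposition 2.** *If $T\to\infty$ and $\Delta/\ell\to\infty$, then both $\overline p$ and $\underline p$ equal $\exp\{-(\kappa+o(1))T\ell^3\}$.*

The proof occupies Sections 3.1–3.4. The work lies in the upper bound, where $\Delta/\ell$ may grow arbitrarily slowly.

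### 3.1. A reduction to finitely many cells

Fix $M_0$ and $\delta\in(0,\eta/2)$. We use the block argument for small deviations of random walks, as in Mogul'skii (1974).

Start the above Brownian motion anywhere in $[-\delta,\delta]^{M_0-1}$. By the eigenfunction expansion, it stays in the open unit cube until time $t\ge1$, and ends in the open $\delta$-cube, with probability at least a constant times $e^{-\lambda_{M_0}t}$. Choose $t$ so that this exceeds $2e^{-(\lambda_{M_0}+\delta)t}$.

Cut time into stretches of $\lceil t\rho^2\rceil$ steps. Precede them by one shorter stretch, on which the walk is kept within $\delta\rho$. Donsker's theorem applies uniformly in the starting point, by compactness. It gives a constant $A$ such that
$$P\Big(\max_{k\le n}\|D_k\|_{M_0}\le\rho,\ \|D_n\|_{M_0}\le\delta\rho\Big)\ge\exp\{-(\lambda_{M_0}+\delta)n/\rho^2-A\}$$
for all $n\ge0$ and all large $\rho$.

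Let $M=M_0^J$ be the first power exceeding $4T/\delta^2$, and take $\rho=(1-\delta)\Delta/J\to\infty$. On the event supplied by part 1 of Lemma 1, each cell holds at most $n/M+2\Delta\le\delta^2\Delta^2/2$ points. By eq. (7), its internal discrepancy stays below $\delta\Delta$ with conditional probability at least $1/2$. Therefore
$$-\log\underline p\le\frac{\lambda_{M_0}+\delta}{(1-\delta)^2}\,TJ^3+O(T).$$
Since $J\sim\ell/\log M_0$, this proves the lower bound in Proposition 2.

### 3.2. Gaussian bands of variable width

We use three facts about a centred Gaussian measure. Shifting a symmetric convex set does not increase its measure (Anderson, 1955). The measure is log-concave (Prékopa, 1971). Symmetric convex sets are nonnegatively correlated (Royen, 2014). They apply to the events below by passing to the limit from finite index sets.

**Lemma 3.** *Let $T\to\infty$ and $M\asymp T$. Let $f$ and $w\ge0$ be functions on $(0,T]\times\{1/M,\ldots,1\}$ which are step functions of time, with steps of equal length. If $w$ has mean value at most one, then*
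$$P(|\mathbb K-f|\le w\text{ everywhere})\le\exp\{-(\kappa-o(1))T\log^3T\},$$
*uniformly in $f$ and $w$.*

*Proof.* The covariance matrix of $\mathbb K_1$ on the interior grid has determinant $M^{-M}$, so its density is at most $(2\pi)^{-(M-1)/2}M^{M/2}$. The probability of surviving for time $t$ in the unit cube, integrated over starting points, is at most $2^{M-1}e^{-\lambda_Mt}$ by the spectral theorem. The Markov property and scaling give, for fixed $r$ and large $T$,
$$P\Big(\sup_{s\le T}\|\mathbb K_s\|_M\le r\Big)\le M^{M/2}\exp\{-\kappa(T/r^2-1)\log^3M\}. \tag{11}$$

By Anderson's inequality we may take $f=0$. Put $\mathbb K^\circ_s=\mathbb K_s-(s/T)\mathbb K_T$. Let $A_1$ average over time and $A_2$ over the $M$ grid points, and set
$$Y=(1-A_1)(1-A_2)\mathbb K^\circ.$$
A Brownian bridge minus its mean is stationary on the circle, and the same holds on a cyclic grid. As the covariance of $Y$ is a product, $Y$ is stationary under cyclic shifts of both variables.

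Each of $\mathbb K_T$, $A_1\mathbb K^\circ$ and $A_2\mathbb K^\circ$ is a standard Brownian bridge in one variable, multiplied by at most $\sqrt T$. Each is thus bounded by a given $\delta>0$ with probability at least $e^{-CT/\delta^2}$. When all three are, $|\mathbb K-Y|\le4\delta$.

The map $w\mapsto\log P(|Y|\le w)$ is concave and shift invariant. Averaging over the finitely many shifts by whole steps and grid spacings replaces $w$ by its mean. Using the correlation inequality before and after this averaging,
$$\begin{aligned}P(|\mathbb K|\le w)&\le e^{CT/\delta^2}P(|Y|\le w+4\delta)\\&\le e^{CT/\delta^2}P(|Y|\le1+4\delta)\le e^{2CT/\delta^2}P(|\mathbb K|\le1+8\delta).\end{aligned}$$
Apply eq. (11), and let $\delta\to0$ after $T\to\infty$. ∎

### 3.3. Local equidistribution

Take $M=2^L\in(T/2,T]$ and $m=\lfloor(\Delta/L)^2\rfloor\to\infty$. Shorten $n$ to a multiple of $mM$, which changes it by a fraction at most $L^{-2}$.

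For $0\le i<L$, tile $(0,n]\times(0,1]$ by *blocks* $R=J\times I$ of level $i$, with $|J|=m2^i$ and $|I|=2^{-i}$. There are $\mathcal N=Ln/m\sim TL^3$ blocks in all. Rescale the points $(k,u_k)\in R$ to the unit square, give each of them mass $1/m$, and call the resulting measure $\mu_R$. Put
$$a_R(t)=\mu_R((0,t]\times(0,1]),\qquad d_R=\sup_{0\le t\le1}|a_R(t)-t|.$$

A Gaussian comparison needs the points to arrive evenly in most blocks. Small discrepancy forces this deterministically, even when $\Delta$ is much larger than $m$.

**Lemma 4.** *Uniformly over sequences with $\max_{k\le n}\|D_k\|\le2\Delta$, we have $\sum_Rd_R=o(\mathcal N)$.*

*Proof.* The first step is the Riesz product argument of Halász (1981). Let $\mu$ be the counting measure of the points $(k,u_k)$ minus Lebesgue measure. Put $H(s,x)=\mu((0,s]\times(0,x])$, so that $|H|\le3\Delta$. For a rectangle $Q$, let $h_Q$ and $\Lambda_Q$ be the products of the $\pm1$ Haar functions and of the tents on its two sides. By Fubini's theorem,
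$$\int Hh_Q=\tfrac14|Q|\,\mu(\Lambda_Q).$$

Fix integers $a,b\ge0$, and cut every block into $2^a\times2^b$ equal rectangles, of area $m'=2^{-a-b}m$. Let $f_i=\sum\pm h_Q$ over the rectangles from level $i$, with the sign of $\mu(\Lambda_Q)$. For $i_1<\cdots<i_r$, the product $f_{i_1}\cdots f_{i_r}$ is a signed sum of Haar functions over a tiling by rectangles of area $m'2^{-(i_r-i_1)}$. It has integral zero, and its integral against $H$ is at most $\frac12nm'2^{-(i_r-i_1)}$ in absolute value.

For $0<\beta\le1/2$, the function $\prod_i(1+\beta f_i)$ is therefore nonnegative with integral $n$. Expanding $\int H\{\prod_i(1+\beta f_i)-1\}$ gives
$$\frac{\beta m'}4\sum_Q|\mu(\Lambda_Q)|\le6n\Delta+\frac{Lnm'}2\sum_{d\ge1}\beta^2(1+\beta)^{d-1}2^{-d}\le6n\Delta+Lnm'\beta^2.$$
Since $\Delta/(Lm)\to0$ and $\beta$ is arbitrary, $\sum_Q|\mu(\Lambda_Q)|=o(Ln)$. Hence
$$\sum_R\Big|\mu_R(\psi)-\int\psi\Big|=o(\mathcal N)$$
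for each fixed finite linear combination $\psi$ of products of dyadic tents.

These combinations include products of trapezoids which have dyadic corners and vanish at $0$ and $1$. Given $\delta>0$, we can thus choose finitely many $\psi$ so that each indicator of $(0,t]\times(0,1]$ or $(t,1]\times(0,1]$ dominates one of them, with a loss of at most $\delta$ in the integral. Let $b_R$ be the largest value of $|\mu_R(\psi)-\int\psi|$ in this family. Then, for all $t$,
$$a_R(t)\ge t-\delta-b_R,\qquad a_R(1)-a_R(t)\ge1-t-\delta-b_R.$$
It follows that $d_R\le a_R(1)-1+2\delta+2b_R$. Finally, $\sum_R(a_R(1)-1)=0$ and $\sum_Rb_R=o(\mathcal N)$. ∎

### 3.4. The coupling

Give the blocks independent pairs $(S_R,B_R)$, where $S_R$ is a simple random walk embedded in the Brownian motion $B_R$ by Skorokhod's method. Route the points down the tree, sending the $j$th arrival in $R$ to the left if the $j$th step of $S_R$ is $+1$. Place them independently and uniformly within their final cells. Every decision uses a fresh fair sign, so the points are iid uniform.

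Let $B_I$ be the concatenation of the pieces $B_R|_{[0,m]}$ over the successive blocks with side $I$. On the grid,
$$\mathbb K_s=\frac12\sum_IB_I(s|I|)\Lambda_I$$
is a Kiefer process. The coupling error in a block is
$$e_R=m^{-1/2}\sup_{0\le t\le1}|S_R(ma_R(t))-B_R(mt)|.$$

The function $a_R$ is determined by the coarser levels. Given these, $e_R$ is stochastically at most $e(d_R)$, where
$$e(d)=m^{-1/2}\sup\{|S(j)-B(mt)|:0\le t\le1,\ |j-mt|\le dm\}.$$
Fix $\theta>0$. Sub-Gaussian maximal inequalities give $\log\mathbb Ee^{\theta e(d)}\le C_\theta(1+d)$. Also $e(d)\to0$ in probability as $m\to\infty$ and $d\to0$. The same bound at $2\theta$ gives uniform integrability, so $\log\mathbb Ee^{\theta e(d)}\le1$ for small $d$ and large $m$. Thus, for large $m$ and all $d$,
$$\log\mathbb Ee^{\theta e(d)}\le1+C'_\theta d.$$
Conditioning level by level yields
$$\mathbb E\exp\sum_R(\theta e_R-1-C'_\theta d_R)\le1.$$

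Let $\mathcal E$ be the event that $\|g+D_k\|\le\Delta$ for $0\le k\le n$. On it $\|D_k\|\le2\Delta$, so Lemma 4 applies. For $\delta\in(0,1)$, choose $\theta=(\kappa+2)/\delta^2$. Markov's inequality gives, eventually,
$$P\Big(\mathcal E,\ \sum_Re_R>\delta^2\mathcal N\Big)\le e^{-\kappa\mathcal N}\le e^{-\kappa T\ell^3}. \tag{12}$$

Suppose now that $\sum_Re_R\le\delta^2\mathcal N$. The errors may accumulate over time, so we record them approximately. Put
$$V_I(s)=m^{-1/2}\{S_I(\lfloor s\rfloor)-B_I(s|I|)\}.$$
Let $s_R$ be the initial time of $R$, and for $v\in[0,1)$ set
$$z_R=\lfloor V_I(s_R)/\delta+v\rfloor,\qquad y_R=\lfloor e_R/\delta\rfloor.$$
Then $|V_I(s)-\delta z_R|\le\delta(y_R+2)$ throughout $R$, and $z_R=0$ when $s_R=0$.

Since $\int_0^1|\lfloor x+v\rfloor-\lfloor x'+v\rfloor|\,dv=|x-x'|$, some $v$ makes the increments of $z$ between successive blocks have absolute sum at most $\delta\mathcal N$. Also $\sum y_R\le\delta\mathcal N$. Weighting an integer vector $w$ by $\delta^{\|w\|_1}$ shows that the number of such pairs $(z,y)$ is at most
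$$\Big(\delta^{-\delta}\,\frac{1+\delta}{1-\delta}\Big)^{2\mathcal N}. \tag{13}$$

For a given pair, $\mathcal E$ implies that for all times $s$ and grid points $x$,
$$\Big|\mathbb K_s(x)+g(x)+\frac{\delta\sqrt m}2\sum_{R\ni(s,x)}z_R\Lambda_I(x)\Big|\le\Delta+\frac{\delta\sqrt m}2\sum_{R\ni(s,x)}(y_R+2).$$
Each block covers a fraction $m/n$ of the domain, and $L\sqrt m\le\Delta$. The right side therefore has mean at most $(1+2\delta)\Delta$. By Lemma 3 and scaling, the displayed event has probability at most
$$\exp\{-(\kappa(1+2\delta)^{-2}-o(1))T\ell^3\}.$$
Multiply by (13), add (12), and let $\delta\to0$. All bounds are uniform in $g$, so Proposition 2 is proved. ∎

**Corollary 1.** *We have $\kappa>0$, and $-\log P(N<y)\sim\kappa y^{-1}\log^3(1/y)$ as $y\to0$. The function $\chi(c)=c^2\Psi(c)$, with $\chi(\infty)=\kappa$, is positive, bounded and continuous on $(c_*,\infty]$. If $T\to\infty$ and $\Delta/\ell\to c\in(c_*,\infty]$, then*
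$$\overline p,\ \underline p=\exp\{-(\chi(c)+o(1))T\ell^3\}. \tag{14}$$

*Proof.* Use the lower bound of Proposition 2 with $\Delta$ growing so fast that the sequential Donsker theorem applies. Together with eq. (11), this gives
$$P\Big(\sup_{s\le T}\|\mathbb K_s\|\le1\Big)=\exp\{-(\kappa+o(1))T\log^3T\}.$$
Adding $xB(s)$, for an independent Brownian motion $B$, turns $\mathbb K$ into a Brownian sheet. Keeping $|B|\le1$ on $[0,T]$ has probability $e^{-O(T)}$. Talagrand (1994) proved that the sheet stays within $2$ on $[0,T]\times[0,1]$ with probability at most $\exp\{-C^{-1}T\log^3T\}$. Hence $\kappa>0$, and scaling gives the claim about $N$.

Since $n\ell=T\ell^3(\Delta/\ell)^2$, eq. (14) restates the two propositions. Given $c_j\to\infty$, Proposition 1 lets us choose $T_j\to\infty$ and $\Delta_j/\ell_j\sim c_j$ so that $-\log\overline p/(T_j\ell_j^3)$ is within $1/j$ of $\chi(c_j)$. Proposition 2 then gives $\chi(c_j)\to\kappa$. The other assertions follow from Lemma 1. ∎

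## 4. The lower tail of the last error

**Theorem 2.** *Let $F$ be continuous and let $\varepsilon\to0$.*

1. *For every sample sequence, $N_\varepsilon\ge(c_*-o(1))\varepsilon^{-1}\log(1/\varepsilon)$, with $o(1)$ not depending on the sequence.*
2. *If $n\varepsilon^2\to0$ and $\liminf n\varepsilon/\log(1/\varepsilon)>c_*$, then, with $\ell=\log(1/(n\varepsilon^2))$,*
$$-\log P(N_\varepsilon<n)\sim\frac{\ell^2}\varepsilon\int_{n\varepsilon/\ell}^\infty\Psi(c)\,dc.$$

*In particular, both the minimum and the essential infimum of $N_\varepsilon$ are asymptotic to $c_*\varepsilon^{-1}\log(1/\varepsilon)$.*

*Proof.* The event $N_\varepsilon<n$ says that $\|D_k\|\le k\varepsilon$ for all $k\ge n$. As $\|D_n\|\ge1/2$, it forces $n\ge1/(2\varepsilon)$. Apply eq. (10) to the next $\lfloor\delta n\rfloor$ points, with $g=D_n$. This gives $(1+\delta)n\varepsilon\ge(c_*-o(1))\log n$ for each fixed $\delta>0$, which proves part 1.

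For part 2, put $\Delta=n\varepsilon$, so that $T=1/(n\varepsilon^2)$. Eventually $\ell\le\log(1/\varepsilon)$. Passing to a subsequence, we may thus assume that $\Delta/\ell\to b\in(c_*,\infty]$. By a change of variables and dominated convergence, the claim is that
$$\frac{-\log P(N_\varepsilon<n)}{T\ell^3}\to\int_1^\infty\chi(bt)\,\frac{dt}{t^2}. \tag{15}$$

Fix $1=t_0<\cdots<t_r=A$ with $A\ge16$, and put $n_j=\lceil nt_j\rceil$. On the window $[n_j,n_{j+1}]$ the event requires $\|D_k\|\le n_{j+1}\varepsilon$. The Markov property and eq. (14) for $\overline p$ show that the lower limit in eq. (15) is at least
$$\sum_{j<r}(t_{j+1}-t_j)\,\frac{\chi(bt_{j+1})}{t_{j+1}^2}.$$
Refining the partition and letting $A\to\infty$ gives one half of eq. (15).

For the other half, choose $\delta\in(0,1/2)$ with $(1-\delta)b>c_*$, and put $\eta=\delta/(r+1)$. The following requirements concern disjoint groups of observations, and together they imply $N_\varepsilon<n$.

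- (i) $\|D_n\|\le\eta\Delta$.
- (ii) On each $[n_j,n_{j+1}]$, the increment $D_k-D_{n_j}$ stays within $(1-\delta)t_j\Delta$ and ends within $\eta\Delta$.
- (iii) On each $[2^in_r,2^{i+1}n_r]$, $i\ge0$, the increment stays within $2^in_r\varepsilon/4$.

Call minus the logarithm of a probability its *cost*. By eq. (14) for $\underline p$, the cost of (ii), divided by $T\ell^3$, tends to
$$\sum_{j<r}(t_{j+1}-t_j)\,\frac{\chi((1-\delta)bt_j)}{(1-\delta)^2t_j^2}.$$

For (i), put $\rho=\eta\Delta/2$ and take $M\asymp T$ with $M\ge16T/\eta^2$. Reveal $D_n$ on the grid by successive bisection. If the values at the endpoints of an interval lie in $[-\rho,\rho]$, so does the conditional mean at its midpoint. The deviation from that mean is a centred symmetric binomial variable with at most $n$ trials. The midpoint value thus lies in $[-\rho,\rho]$ with conditional probability at least $\rho/(C\sqrt n)\asymp T^{-1/2}$.

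Each cell then holds at most $n/M+2\rho\le\rho^2/2$ points. By eq. (7), its internal discrepancy is at most $\rho$ with conditional probability at least $1/2$. So (i) costs $O(T\ell)$.

For (iii), fix $c_1\in(c_*,b)$. We claim that keeping $n'$ steps within radius $\Delta'$ costs at most
$$CT'\log^3(2+T'),\qquad T'=n'/\Delta'^2,$$
whenever $\Delta'\ge\max(C,c_1\log T')$. For $T'$ above some $T_*$, this follows from eq. (14) by a subsequence argument. For $T'\le1/2$ it follows from eq. (7). For intermediate values, increase $n'$ until $T'\in[T_*,T_*+1]$.

The $i$th window in (iii) has $\Delta'\ge\Delta$ and $T'\le16T/(2^iA)\le T$. Hence (iii) costs at most $CT\ell^3/A$, with $C$ independent of $A$. Refine the partition, and let $\delta\to0$ and $A\to\infty$. This completes the proof of eq. (15). ∎

**Remark 1.** If $n\sim a\varepsilon^{-1}\log(1/\varepsilon)$ with $a>c_*$, the theorem reads
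$$-\log P(N_\varepsilon<n)\sim\frac{\log^2(1/\varepsilon)}\varepsilon\int_a^\infty\Psi(c)\,dc.$$
For $a<c_*$ the probability is eventually zero. If instead $n\varepsilon/\log(1/\varepsilon)\to\infty$, the limit in eq. (15) is $\kappa$, and Corollary 1 gives eq. (3).

**Remark 2.** We characterize $c_*$, $\kappa$ and $\Psi$ as infima over problems with finitely many cells, but do not find them in closed form. Nor does the theorem cover the boundary case $a=c_*$.

## 5. Further applications

### 5.1. Planar point sets and the extreme discrepancy

For $n$ points $(s_k,u_k)$ in the unit square, let
$$H(s,x)=\#\{k:s_k\le s,\ u_k\le x\}-nsx.$$
Their star discrepancy is $\sup|H|$. For a sequence, the extreme discrepancy is the largest error over all intervals, which is $\sup_xD_k-\inf_xD_k$. In statistical terms it is $k$ times Kuiper's statistic. Its optimal constant is
$$c_{\rm ext}=\inf_{u_1,u_2,\ldots}\ \limsup_{k\to\infty}\frac{\sup_xD_k(x)-\inf_xD_k(x)}{\log k}.$$

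**Theorem 3.** *For any $n\ge3$ points in the square and any function $h$,*
$$\sup_{s,x}|H(s,x)-h(s)|\ge c_*\log n-C\log\log n. \tag{16}$$
*Consequently, the least star discrepancy of $n$ points in the square is $(c_*+o(1))\log n$, and*
$$c_{\rm ext}=2c_*.$$

*Proof.* The idea is to exchange the two coordinates, which turns $h$ into the offset of Theorem 1. Let $\Delta$ be the larger of $2$ and the left side of eq. (16). We may assume that $n$ is large and $\Delta\le\log n$. As $H(s,0)=0$, we have $|H|\le2\Delta$.

Order the points by $s_k$, and let $k(s)$ count those with $s_k\le s$. Then
$$H(s,x)-h(s)=D_{k(s)}(x)+\{(k(s)-ns)x-h(s)\},$$
and the term in braces is affine in $x$. Since $|k(s)-ns|\le2\Delta$, we have $\|D_{k(s)}\|\le4\Delta$, and the jumps of $k(\cdot)$ are at most $4\Delta$. Hence $\|D_k\|\le8\Delta$ for all $k$.

Apply Lemma 2 with $g=0$, radius $8\Delta$ and $M\asymp n/\log^2n$, leaving the $s_k$ unchanged. By eq. (8), the new configuration satisfies
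$$|\tilde H(s,i/M)-h(s)|\le\Delta+C\log\log n$$
for all $s$ and $i$. The number $j_i$ of points in its first $i$ cells is within $1/2$ of $ni/M$.

Now list the numbers $s_k$ cell by cell, and let $D'_j$ be the discrepancy function of this list. Then $D'_{j_i}(s)$ is within $1/2$ of $\tilde H(s,i/M)$.

Within a cell of $K=O(\log^2n)$ points, give the $s_k$ the same relative order as the first $K$ terms of the van der Corput sequence, in which all dyadic intervals alternate. By eq. (6), the number of terms at most $s$ among the first $t$ differs by $O(\log K)$ from $t/K$ times the number in the whole cell. So for $j_i\le j\le j_{i+1}$, the function $D'_j$ is within $C\log\log n$ of a convex combination of $D'_{j_i}$ and $D'_{j_{i+1}}$. Therefore
$$\max_{0\le j\le n}\|D'_j-h\|\le\Delta+C\log\log n,$$
and eq. (10) proves eq. (16).

Taking $h=0$ gives the lower bound for the star discrepancy. The points $(k/n,u_k)$ built from a nearly optimal sequence give the upper bound.

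Finally, for any sequence take $s_k=k/n$, and let $h(s)$ be the midrange of $D_{\lfloor ns\rfloor}$. Eq. (16) gives
$$\max_{k\le n}\Big(\sup_xD_k-\inf_xD_k\Big)\ge2c_*\log n-C\log\log n.$$
Thus $c_{\rm ext}\ge2c_*$. The reverse inequality holds because the extreme discrepancy is at most $2\|D_k\|$. ∎

Faure (1981) obtained a halving of this kind for particular van der Corput sequences, by swapping digit permutations. Theorem 3 shows that it holds for the optimal constants.

Ostromoukhov (2009) constructed sequences showing that
$$c_*\le\frac{32209}{35400\log60}=0.2222\ldots,\qquad c_{\rm ext}\le\frac{130}{83\log84}=0.35349\ldots.$$
Larcher and Puchhammer (2016) proved $c_*>0.06566$, and Larcher (2016) proved $c_{\rm ext}>0.121$. These are the best bounds we know of, and Theorem 3 improves two of the four.

**Corollary 2.** *We have*
$$c_*\le\frac{65}{83\log84}<0.1768,\qquad c_{\rm ext}>0.1313.$$

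### 5.2. Designed scenarios in stochastic programming

Grønneberg and Hjort (2026) ask how many scenarios are needed before a sample average approximation $v_n=\inf_xn^{-1}\sum_{i\le n}G(x,\xi_i)$ stays within $\varepsilon$ of $v=\inf_x\mathbb EG(x,\xi)$. For simulated scenarios they obtain the order $\varepsilon^{-2}$, with no logarithmic factor.

Suppose instead that $\xi$ is scalar with a continuous law, and that one sequence of scenarios is to be designed for all losses of total variation at most one in $\xi$. Integration by parts gives $|v_n-v|\le\|F_n-F\|$, and indicator losses show that this is the exact worst case. By Theorem 2, the best design secures precision $\varepsilon$ from
$$n=(c_*+o(1))\,\varepsilon^{-1}\log(1/\varepsilon)$$
onwards, and no design does so sooner. Here $0.0656<c_*<0.1768$.
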